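# Between Mirror Descent and the Regularized Leader

Claude

*Autonomous unpublished manuscript*

## Time, Memory and Randomness in Online Regression

## Abstract

An online learner can take one gradient step per observation, or it can refit its model to the whole past. Take least squares with $n$ rounds, labels in $[-1,1]$, and inputs and comparators in the unit ball of $\mathbb R^d$. The first option has regret $O(\sqrt n)$. The second, which amounts to Bayesian inference with a Gaussian prior, has regret $O(\Gamma)$, where

$$\Gamma=\min_{\lambda\ge1}\Big\{\lambda+\log\det\Big(I+\lambda^{-1}\sum_{i=1}^n x_ix_i^\top\Big)\Big\}.$$

We ask which resources the second guarantee requires.

It requires little time. On every sequence fixed in advance, our randomized algorithm has expected regret $O(\Gamma)$ and uses $O(\log^2 n)$ amortized vector operations per round, whatever the dimension. With $s$-sparse inputs, its total time in real arithmetic is $O(sn\log^2 n)$. It stores no covariance matrix. Instead it replays a buffer of $O(\Gamma)$ examples in expectation. The result extends to losses that are smooth and strongly convex in the prediction, and to comparators of norm $B\ge1$ at the price of a factor $B^2$ in time, up to logarithms.

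It does require memory and randomness. Let $n\ge d^2$. A learner with $M$ bits of memory, $d\le M\le d^2/72$, has worst-case expected regret $\Omega(\min\{\sqrt n,d^3/M\})$. A deterministic learner that sees its inputs only through $\kappa$ inner products per round on average, $1\le\kappa\le d/32$, has worst-case regret $\Omega(\min\{\sqrt n,d^2/\kappa\})$.

We also use the algorithm within the tasks of an Online Meta Learning problem, where it allows the mean of the prior to be learned with log-determinant rates.

# Chapter 1. Introduction

In Online Meta Learning, a within-task algorithm is run on each task of a long sequence, so it has to be cheap. The thesis of Meunier (2020) looks for a method that costs as little as a gradient descent and keeps the benefits of a Bayesian posterior. It makes two economies. The first is to use the **Gaussian mean-field** family, which needs only $O(d)$ numbers. The second concerns the primal-dual framework of Shalev-Shwartz and Singer (2007), in which algorithms are ordered by **aggressiveness**. Online Mirror Descent (OMD) never revisits a past dual variable, whereas Follow-The-Regularized-Leader (FTRL) reoptimises all of them at each round. The thesis adopts OMD and leaves the intermediate schemes open.

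The dual bound used there is the same for all these schemes, so it cannot tell what the economies cost. The difference appears when the losses are curved. For least squares, FTRL computes the Gaussian posterior mean, and the regret of such methods is governed by a log-determinant: see Vovk (2001), Azoury and Warmuth (2001), and Kakade and Ng (2004). The quantity $\Gamma$ is at most $2\sqrt n$ and at most $d+d\log(1+n/d^2)$. It is $O(n^{1/(1+a)})$ when the eigenvalues of $n^{-1}\sum_i x_ix_i^\top$ decay like $j^{-a}$ with $a>1$.

The known ways to obtain such rates are expensive.

- Ridge regression takes order $d^2$ time per round. So do the fastest variants of the Online Newton Step of Hazan et al. (2007), up to logarithms: see Mhammedi and Gatmiry (2023), Wang et al. (2025) and the preprint arXiv:2612.36679.
- Sketching methods replace one factor $d$ by a sketch size, which has to grow with the effective dimension of the data. See Luo et al. (2016), Calandriello et al. (2017) and Jézéquel et al. (2019).
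- Cutkosky and Sarlós (2019) obtain full-matrix bounds in linear time when the gradients satisfy an additional condition.
- Linear time suffices for independent and identically distributed data, by averaging (Bach and Moulines, 2013) or by mini-batches (Godichon-Baggioni and Werge, 2023). These arguments do not apply to arbitrary sequences.
- Jiang et al. (2023) quickly maintain a least-squares solution up to a multiplicative error, which is a different guarantee from additive regret.

The aim of this paper is to determine what each economy costs. We find that a polylogarithmic number of random replays per round recovers the bound of FTRL up to a constant factor. Table 1.1 compares the methods. To our knowledge, no published method attains $O(\Gamma)$ on arbitrary fixed sequences in time nearly linear in the size of the input.

Table 1.1: Orders of magnitude for least squares on the unit ball, on a sequence fixed in advance

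| Method | Regret | Vector operations per round | Vectors stored |
|---|---|---|---|
| Gradient descent (OMD) | $\sqrt n$ | $1$ | $1$ |
| Clipped ridge regression (FTRL) | $\Gamma$ | $d$ | $d$ |
| Theorem 3.2 | $\Gamma$, in expectation | $\log^2n$, amortized | $\Gamma+\log n$, in expectation |

The economy on memory, by contrast, loses the fast rate. For $n=d^4$, every learner with $d\,\mathrm{polylog}(d)$ bits has worst-case regret at least $\sqrt n/\mathrm{polylog}(n)$, while $\Gamma=O(n^{1/4}\log n)$. This covers every mean-field method run at polylogarithmic precision. Quadratic memory bounds are known for solving linear problems in a stream, from Dagan et al. (2019) and Sharan et al. (2019). Theorem 4.1 concerns regret, and gives a polynomial trade-off between regret and memory.

## 1.1 Notations for Online Regression

A task is a sequence $(x_i,\phi_i)_{i=1}^n$ of known length $n\ge2$. At round $i$:

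(a) the learner observes $x_i\in\mathbb R^d$;

(b) it predicts $\hat y_i\in\mathbb R$, which need not be linear in $x_i$;

(c) it observes the loss $\phi_i:\mathbb R\to\mathbb R$ and pays $\phi_i(\hat y_i)$.

The **regret** against $u\in\mathbb R^d$ is

$$\mathcal R(u)=\sum_{i=1}^n\phi_i(\hat y_i)-\sum_{i=1}^n\phi_i(\langle u,x_i\rangle).$$

**Assumption 1:** $\|x_i\|\le1$. The function $\phi_i$ is $\gamma$-strongly convex for a known $\gamma\in(0,1]$, its derivative is 1-Lipschitz, and its minimiser lies in $[-1,1]$.

**Assumption 2:** the sequence is arbitrary, but it is fixed before the learner draws its random variables.

The square loss $\phi_i(a)=\frac12(a-y_i)^2$ with $|y_i|\le1$ satisfies Assumption 1 with $\gamma=1$. Logistic regression against the unit ball is also covered. Continue the logistic loss outside $[-1,1]$ with second derivative $1/4$. This gives an upper bound $f$ on it, and $a\mapsto\frac49f(3a)$ satisfies Assumption 1 with $\gamma=3/4$.

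We write $[a]$ for the projection of $a\in\mathbb R$ on $[-1,1]$, and $\|g\|_A^2=g^\top Ag$. Assumption 1 gives

$$|\phi_i'([a])|\le2,\qquad \phi_i([a])-\min\phi_i\le2,\qquad \phi_i'([a])([a]-a)\le0.$$

Together with strong convexity, the last inequality yields, for all $a,b\in\mathbb R$,

$$\phi_i([a])-\phi_i(b)\le\phi_i'([a])(a-b)-\frac\gamma2(b-[a])^2.\tag{1.1}$$

For a radius $B\ge1$ we set

$$D(\lambda)=\frac1\gamma\log\det\Big(I+\frac\gamma\lambda\sum_{i=1}^nx_ix_i^\top\Big),\qquad \Gamma_B=\min_{\lambda\ge1}\{\lambda B^2+D(\lambda)\}.$$

A **vector operation** is an inner product, a linear combination of two vectors, or the draw of a standard Gaussian vector. Arithmetic on reals is exact. A scalar random draw or an evaluation of $\phi_i'$ takes unit time.

## 1.2 Outline of the Paper

Chapter 2 recalls how replay computes a posterior mean and a posterior sample. Chapter 3 presents the within-task algorithm, proves its guarantees and applies it to Meta Learning. Chapter 4 proves the two lower bounds. Chapter 5 lists what remains open.

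# Chapter 2. Gaussian Posteriors through Dual Coordinate Ascent

This chapter collects two known tools. The first is a solver for ridge regression that touches one stored example at a time. The second turns this solver into a sampler.

## 2.1 Replay

A **buffer** is a list of pairs $(a_j,\beta_j)\in\mathbb R^d\times\mathbb R$, $j=1,\dots,k$. Let $\mathbf a$ be the matrix with rows $a_j^\top$, and put

$$A=\lambda I+\mathbf a^\top\mathbf a,\qquad \tau=k+\lambda^{-1}\sum_j\|a_j\|^2.$$

For $p\in\mathbb R^d$ and $\beta\in\mathbb R^k$, the minimiser of $\frac\lambda2\|w-p\|^2+\frac12\|\mathbf aw-\beta\|^2$ is

$$w^*(p,\beta)=A^{-1}(\lambda p+\mathbf a^\top\beta).$$

Dual coordinate ascent starts from $\alpha=0\in\mathbb R^k$ and $w=p$. One **replay** draws $j$ with probability $(1+\|a_j\|^2/\lambda)/\tau$ and sets

$$h=\frac{\beta_j-\alpha_j-\langle a_j,w\rangle}{1+\|a_j\|^2/\lambda},\qquad \alpha_j\leftarrow\alpha_j+h,\qquad w\leftarrow w+\frac h\lambda a_j.$$

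This takes two vector operations. With an alias table, built in time $O(k)$, the draw takes constant time. If the buffer is empty, $w=p$ is already exact. The following rate is due to Leventhal and Lewis (2010); see also Shalev-Shwartz and Zhang (2013).

**Lemma 2.1.** *After $N$ replays, $\mathbb E\|w-w^*(p,\beta)\|_A^2\le\tau e^{-N/\tau}\|\beta-\mathbf ap\|^2$.*

*Proof.* Let $H=I+\mathbf a\mathbf a^\top/\lambda$, so that $\operatorname{tr}H=\tau$ and $I\preceq H\preceq\tau I$. Put $\alpha^*=H^{-1}(\beta-\mathbf ap)$ and $e=\alpha^*-\alpha$. The identity $A\mathbf a^\top=\lambda\mathbf a^\top H$ gives $w^*=p+\mathbf a^\top\alpha^*/\lambda$. The iterates satisfy $w=p+\mathbf a^\top\alpha/\lambda$.

A replay of $j$ uses $h=(He)_j/H_{jj}$ and lowers $\|e\|_H^2$ by $(He)_j^2/H_{jj}$. The expected decrease is $\|He\|^2/\tau\ge\|e\|_H^2/\tau$. Initially $\|e\|_H^2\le\|\beta-\mathbf ap\|^2$. Finally,

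$$\|w-w^*\|_A^2=e^\top(H-I)He\le\tau\|e\|_H^2.\qquad\square$$

## 2.2 Posterior Samples

Let $\zeta\in\mathbb R^d$ and $\zeta'\in\mathbb R^k$ be independent standard Gaussian vectors. Since $\sqrt\lambda\,\zeta+\mathbf a^\top\zeta'$ has covariance $A$,

$$w^*(\zeta/\sqrt\lambda,\zeta')\sim\mathcal N(0,A^{-1}).\tag{2.1}$$

This is the perturbation sampler of Papandreou and Yuille (2010). Inner products with $r$ such samples define a random map $\mathbb R^d\to\mathbb R^r$ that nearly preserves the norm $\|g\|_{A^{-1}}$ of any fixed vector $g$. Spielman and Srivastava (2011) use the Johnson–Lindenstrauss lemma in this way to estimate leverage scores.

**Conclusion of the chapter.** A posterior mean or a posterior sample costs about $\tau$ replays, up to a logarithm. That is too much to pay at every round, so the next chapter computes them rarely.

# Chapter 3. A Within-Task Algorithm and Application to the Meta Task

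We split the task into blocks. During a block the FTRL solution, which we call the **anchor**, stays frozen. Freezing adds $\frac12\|G\|_{A^{-1}}^2$ to the usual regret bound, where $G$ is the sum of the gradients of the block. This term can be large when the gradients are aligned.

Our main observation is that the term can be won back in a space of logarithmic dimension. It depends only on the length of $G$, and a few posterior samples preserve that length. A gradient descent in their span therefore gains on the anchor at least what freezing loses, up to a constant per block.

The first section gives the algorithm and the second its regret bound. The third tunes $\lambda$, and the last adds the meta level.

## 3.1 Within-task Algorithm

Fix $\lambda\ge16$, $B\ge1$ and $0<\delta\le1/(10n)$. Set

$$L=\log(nB/\delta),\qquad r=\lceil128\log(8n^2/\delta)\rceil.$$

We denote by $\mathrm{Solve}(p,\beta)$ the result of $\lceil11\tau L\rceil$ replays on the current buffer.

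---

**Algorithm 1: FTRL with replay**

**Input:** a prior mean $\theta$ with $\|\theta\|\le B$.

**Init:** an empty buffer and $S=0$.

**Loop** over blocks until the task ends:

1. Compute the anchor $\mu=\mathrm{Solve}(\theta-S/\lambda,\beta)$.

2. With fresh Gaussian vectors, compute $\xi_l=\mathrm{Solve}(\zeta_l/\sqrt\lambda,\zeta_l')$ for $l=1,\dots,r$. Let $\Pi g=r^{-1/2}(\langle\xi_l,g\rangle)_{l\le r}$. Set $c=0\in\mathbb R^r$, $G=0$ and $Z=0$.

3. Process rounds $i$ until $Z\ge1/8$ or the task ends:
   - Let $m_i=[\langle\mu,x_i\rangle]$ and $z_i=\Pi x_i$. If $\|z_i\|^2>2/\lambda$, rescale $z_i$ to have squared norm $2/\lambda$.
   - Predict $\hat y_i=[m_i+\langle c,z_i\rangle]$ and receive $\phi_i$.
   - Update $c\leftarrow c-4\phi_i'(\hat y_i)z_i$, $\ G\leftarrow G+\phi_i'(m_i)x_i$ and $Z\leftarrow Z+\|z_i\|^2$.

4. Let $\mathcal I$ be the set of rounds of the block. Draw $j\in\mathcal I$ with probability
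$$\pi_j=\frac1{2|\mathcal I|}+\frac{\|z_j\|^2}{2Z},$$
or uniformly if $Z=0$. With $\omega=\gamma/\pi_j$, append $(\sqrt\omega\,x_j,\sqrt\omega\,m_j)$ to the buffer. Set $S\leftarrow S+G$.

**Return:** $\hat w$, the projection of $\mathrm{Solve}(\theta-S/\lambda,\beta)$ on the ball of radius $B$.

---

**Comments on Algorithm 1.** Step 4 does not require storing the block. One keeps a reservoir sample for each of the two terms of $\pi_j$, and chooses between them with a fair coin. The step is a form of online leverage sampling, as in Cohen et al. (2016) and Calandriello et al. (2017). Refitting only when the determinant has grown appears in Abbasi-Yadkori et al. (2011).

The following bounds hold in every block:

$$Z\le\frac14,\qquad \omega\le2|\mathcal I|,\qquad \omega\|z_j\|^2\le2\gamma Z.\tag{3.1}$$

A block that ends with $Z\ge1/8$ contains at least $\lambda/16$ rounds. Hence a block that starts after $i$ rounds has

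$$\tau\le18i/\lambda.\tag{3.2}$$

Finally, conditionally on everything that precedes the draw of step 4, any function $f$ satisfies

$$\mathbb E[\omega f(j)]=\gamma\sum_{i\in\mathcal I}f(i).\tag{3.3}$$

## 3.2 Regret Bound

We index the blocks by $k=1,\dots,K$. The matrix $A_k$ and the anchor $\mu_k$ are taken at the start of block $k$, and $G_k$ and $Z_k$ at its end. The exact solution that $\mu_k$ approximates is $\mu_k^*$. The index $K+1$ refers to the final call to Solve.

Let $\mathcal E$ be the event on which both of the following hold:

- every call to Solve has error at most $\delta$ in the norm $\|\cdot\|_A$ of the current buffer;
- in every block $k$, for $g=G_k$ and for $g=x_i$ with $i\in\mathcal I_k$,

$$\tfrac12\|g\|_{A_k^{-1}}^2\le\|\Pi g\|^2\le2\|g\|_{A_k^{-1}}^2.\tag{3.4}$$

On $\mathcal E$ no $z_i$ is rescaled, because $A_k\succeq\lambda I$.

**Proposition 3.1.** *Under Assumptions 1 and 2, $\mathbb P(\mathcal E)\ge1-\delta$.*

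*Proof.* We begin with the solver. By (3.1) the weights sum to at most $2n$, and $\tau\le2n$. For an anchor, $\|p\|\le B+n$, so $\|\beta-\mathbf ap\|^2\le18n^3B^2$. For a sample, the expectation of this squared norm is $\tau$. By Lemma 2.1 and Markov's inequality, a call fails with probability at most $36n^4B^2\delta^{-2}e^{-11L}$. There are at most $2n(r+1)$ calls. Since $e^L\ge10$, we have $r+1\le e^{3L}$, and the total failure probability is at most $\delta/2$.

Now condition on the past and on the anchor of a block that starts at round $i_0$. Consider the vectors

$$x_i\quad\text{and}\quad\sum_{j=i_0}^i\phi_j'([\langle\mu_k,x_j\rangle])\,x_j,\qquad i_0\le i\le n.$$

There are at most $2n$ of them, and they include $G_k$ wherever the block ends. They do not depend on the samples of this block. This uses Assumption 2 and the fact that $G$ collects derivatives at $m_i$ rather than at $\hat y_i$.

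Let $\Pi^*$ be the map built from the exact samples. By (2.1), for each nonzero $g$ in this list, $\|\Pi^*g\|^2/\|g\|_{A_k^{-1}}^2$ has the law of $\chi_r^2/r$. By Proposition A.1, these ratios lie in $[3/4,5/4]$ in all blocks, except with probability $4n^2e^{-r/128}\le\delta/2$.

When the solver succeeds, the Cauchy–Schwarz inequality gives $\|\Pi g-\Pi^*g\|\le\delta\|g\|_{A_k^{-1}}$ for every $g$. As $\delta\le1/10$, (3.4) follows. $\square$

The next proposition is the central step.

**Proposition 3.2** (Gain on the frozen anchor). *Under Assumption 1, on $\mathcal E$, every block satisfies*

$$\sum_{i\in\mathcal I_k}\phi_i(\hat y_i)\le\sum_{i\in\mathcal I_k}\phi_i(m_i)-\frac12\|G_k\|_{A_k^{-1}}^2+8Z_k.$$

*Proof.* Let $c_i$ be the value of $c$ used at round $i$, and let $v\in\mathbb R^r$. By (1.1) and the update of $c$,

$$\begin{aligned}\phi_i(\hat y_i)-\phi_i(m_i+\langle v,z_i\rangle)&\le\phi_i'(\hat y_i)\langle z_i,c_i-v\rangle\\&=\frac{\|c_i-v\|^2-\|c_{i+1}-v\|^2}8+2\phi_i'(\hat y_i)^2\|z_i\|^2.\end{aligned}$$

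The sum over the block is at most $\|v\|^2/8+8Z_k$.

Next, $\sum_{i\in\mathcal I_k}\phi_i'(m_i)z_i=\Pi G_k$. Smoothness and $Z_k\le1/4$ therefore give

$$\sum_{i\in\mathcal I_k}\phi_i(m_i+\langle v,z_i\rangle)\le\sum_{i\in\mathcal I_k}\phi_i(m_i)+\langle v,\Pi G_k\rangle+\frac{\|v\|^2}8.$$

Add the two bounds and choose $v=-2\Pi G_k$. The terms in $v$ sum to $-\|\Pi G_k\|^2$, and (3.4) concludes the proof. $\square$

**Proposition 3.3** (Number of blocks). *Under Assumptions 1 and 2,*

$$8\,\mathbb E\sum_kZ_k\le18D(\lambda)+4n\delta,\qquad \mathbb EK\le2+18D(\lambda).$$

*Proof.* Let $Y_k=\omega\|z_j\|^2$ for the example stored after block $k$. By (3.1), $Y_k\le\gamma/2\le1/2$. On $\mathcal E$,

$$\log\frac{\det A_{k+1}}{\det A_k}=\log\big(1+\omega\|x_j\|_{A_k^{-1}}^2\big)\ge\log(1+Y_k/2)\ge\frac49Y_k.$$

Outside $\mathcal E$, we use $\sum_kY_k\le\gamma n/2$. By (3.3),

$$\gamma\,\mathbb E\sum_kZ_k=\mathbb E\sum_kY_k\le\frac94\,\mathbb E\log\det(A_{K+1}/\lambda)+\frac{\gamma n\delta}2.$$

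Equation (3.3) also gives $\mathbb EA_{K+1}=\lambda I+\gamma\sum_ix_ix_i^\top$. By concavity, the expected log-determinant is at most $\gamma D(\lambda)$. This proves the first claim. The second follows from $K\le1+8\sum_kZ_k$. $\square$

**Theorem 3.1** (Within-task regret). *Under Assumptions 1 and 2, for every $u$ with $\|u\|\le B$, Algorithm 1 satisfies*

$$\mathbb E\Big[\mathcal R(u)+\frac\lambda2\|u-\hat w\|^2\Big]\le\frac\lambda2\|u-\theta\|^2+18D(\lambda)+9(n+\lambda)B^2\delta.$$

*In expectation, it stores at most $2+18D(\lambda)$ examples in its buffer and performs $O\big(n(1+D(\lambda)/\lambda)L^2\big)$ vector operations. It keeps $O(L)$ other vectors.*

*Proof.* Define the curvature term of block $k$ and its sampled version:

$$Q_k(w)=\frac\gamma2\sum_{i\in\mathcal I_k}(\langle w,x_i\rangle-m_i)^2,\qquad q_k(w)=\frac\omega2(\langle w,x_j\rangle-m_j)^2.$$

By (3.3), $\Delta=\sum_k(q_k(u)-Q_k(u))$ has mean zero.

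The point $\mu_k^*$ minimises

$$F_k(w)=\frac\lambda2\|w-\theta\|^2+\sum_{l<k}\big(\langle G_l,w\rangle+q_l(w)\big),$$

a quadratic function with Hessian $A_k$. Put $\Phi_k=F_k(u)-\min F_k=\frac12\|u-\mu_k^*\|_{A_k}^2$. Since $q_k\ge0$,

$$\min F_{k+1}\ge\min F_k+\langle G_k,\mu_k^*\rangle-\frac12\|G_k\|_{A_k^{-1}}^2.$$

This can be rewritten as

$$\langle G_k,\mu_k^*-u\rangle\le\Phi_k-\Phi_{k+1}+q_k(u)+\frac12\|G_k\|_{A_k^{-1}}^2.\tag{3.5}$$

On $\mathcal E$, we have $\|\mu_k-\mu_k^*\|\le\delta/4$. Using (1.1) and $\|G_k\|\le2|\mathcal I_k|$,

$$\sum_{i\in\mathcal I_k}\big(\phi_i(m_i)-\phi_i(\langle u,x_i\rangle)\big)\le\langle G_k,\mu_k^*-u\rangle-Q_k(u)+|\mathcal I_k|\delta.\tag{3.6}$$

Add (3.5), (3.6) and Proposition 3.2. The terms $\frac12\|G_k\|_{A_k^{-1}}^2$ cancel. Summing over the blocks gives, on $\mathcal E$,

$$\mathcal R(u)+\Phi_{K+1}\le\frac\lambda2\|u-\theta\|^2+8\sum_kZ_k+\Delta+n\delta.\tag{3.7}$$

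To take expectations, set

$$X=\mathcal R(u)+\frac\lambda2\|u-\hat w\|^2-\frac\lambda2\|u-\theta\|^2-8\sum_kZ_k-\Delta.$$

On $\mathcal E$, we have $\|u-\hat w\|\le\min\{2B,\ \|u-\mu_{K+1}^*\|+\delta/4\}$. Hence $\frac\lambda2\|u-\hat w\|^2\le\Phi_{K+1}+\lambda B\delta$, and (3.7) gives $X\le(n+\lambda B)\delta$.

On every outcome, $\mathcal R(u)\le2n$ and $-\Delta\le\sum_kQ_k(u)\le2nB^2$, so $X\le(4n+2\lambda)B^2$. It follows that $\mathbb EX\le(5n+3\lambda)B^2\delta$. Proposition 3.3 and $\mathbb E\Delta=0$ now give the regret bound.

The buffer has $K$ entries. A round costs $O(r)$ vector operations. By (3.2), the calls to Solve cost $O(L^2(1+n/\lambda))$ per block, and so does the final call. The bound on the operations follows from $K\le n$ and Proposition 3.3. $\square$

## 3.3 Tuning and Running Time

Theorem 3.1 uses about $D(\lambda)/\lambda$ replays per round, up to logarithms. The regret bound is balanced when $D(\lambda)$ is close to $\lambda B^2$, and this ratio is then $B^2$. The size of the buffer is observable, so it can be used to find the balance.

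---

**Algorithm 2: Self-tuned version**

**Init:** $\delta=1/(10nB^2)$.

**Loop** for $e=0,1,\dots$ until the task ends: run Algorithm 1 afresh on the remaining rounds, with $\theta=0$ and $\lambda_e=16\cdot2^e$. Stop it after $\lceil\lambda_eB^2\rceil$ blocks. Keep the same $r$ and $L$ throughout, and omit the Return step.

---

**Theorem 3.2** (Main upper bound). *Under Assumptions 1 and 2, Algorithm 2 has the following properties, with absolute constants.*

*(i) For every $\|u\|\le B$, $\ \mathbb E\mathcal R(u)=O(\Gamma_B)$.*

*(ii) On every run it performs $O(B^2n\log^2(nB))$ vector operations. If each input is given as a list of at most $s$ nonzero entries, its total time is $O(B^2sn\log^2(nB))$.*

*(iii) The largest size of its buffer has expectation $O(\Gamma_B)$. It keeps $O(\log(nB))$ other vectors.*

*Proof.* Write $\Gamma=\Gamma_B$, and note that $\Gamma\ge B^2\ge1$. Let $e_0$ be the first epoch with $\lambda_{e_0}B^2\ge80\Gamma$, so that $\lambda_{e_0}B^2\le160\Gamma$.

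For $e\ge e_0$, the value $\lambda_e$ exceeds the minimiser in the definition of $\Gamma$, and therefore $D(\lambda_e)\le\Gamma$. Removing rounds can only decrease $D$. Apply Proposition 3.3 to an unstopped run on the remaining rounds. By Markov's inequality, conditionally on starting, epoch $e$ reaches its limit with probability at most

$$\frac{2+18\Gamma}{80\Gamma}\le\frac14.$$

It follows that

$$\mathbb E\sum_{e\text{ started}}\lambda_eB^2\le\lambda_{e_0}B^2\Big(\sum_{j\ge1}2^{-j}+\sum_{j\ge0}2^j4^{-j}\Big)\le480\,\Gamma.\tag{3.8}$$

This proves (iii).

There are at most $n$ blocks over all epochs. The proof of Proposition 3.1 thus shows that $\mathcal E$ holds in all of them at once with probability at least $1-\delta$. On this event, (3.7) applies to each epoch. Its first two terms on the right are at most

$$\tfrac12\lambda_eB^2+2\lceil\lambda_eB^2\rceil\le3\lambda_eB^2.$$

Let $\Delta$ now be summed over all epochs. It still has mean zero, and $\mathcal R(u)-\Delta\le4nB^2$ on every outcome. Hence $\mathbb E\mathcal R(u)\le1440\,\Gamma+5nB^2\delta$, which proves (i).

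An epoch of $n_e$ rounds has at most $\min\{n_e,2\lambda_eB^2\}$ blocks. Each of them has $\tau\le18n_e/\lambda_e$ by (3.2). The epoch therefore costs $O(B^2n_eL^2)$ vector operations and scalar steps, and $L=O(\log(nB))$.

For sparse inputs, store each working vector in an array that can be reset in constant time and that lists its touched entries (Aho et al., 1974, Exercise 2.12). Draw a coordinate of $\zeta_l$ only when it is first accessed. Represent the anchor as $-S/\lambda$ plus a correction, which is reset at each block. Adding $G$ to $S$ costs $O(s|\mathcal I|)$. Every other vector operation involves a current or stored input, and costs $O(s)$. This proves (ii). $\square$

**Remark.** Algorithm 2 does not belong literally to the primal-dual family of Meunier (2020, Section 3.2). It ascends the dual of a sampled objective, and it adds a random correction to the primal point. Chapter 4 shows that some randomness is needed.

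## 3.4 Meta Algorithm

Consider $T$ tasks of $n$ rounds each. Write $\mathcal R_t$ and $D_t$ for the quantities of task $t$, and $\bar D=T^{-1}\sum_tD_t$. Run Algorithm 1 on task $t$ with prior mean $\theta_t$ and $\delta=1/(10T(n+\lambda)B^2)$, where

$$\theta_1=0,\qquad\theta_{t+1}=\tfrac12(\theta_t+\hat w_t).$$

This is the averaging update of Nichol et al. (2018). As in Denevi et al. (2019), the meta gradient is a by-product of the within-task run. Only $\theta_t$ is kept from one task to the next.

**Theorem 3.3** (Meta regret). *Let $\lambda\ge16$, and let Assumptions 1 and 2 hold for the whole sequence of tasks. For all $w_1,\dots,w_T$ of norm at most $B$ and all $\bar w\in\mathbb R^d$,*

$$\mathbb E\sum_{t=1}^T\mathcal R_t(w_t)\le\lambda\|\bar w\|^2+\lambda\sum_{t=1}^T\|w_t-\bar w\|^2+18\sum_{t=1}^TD_t(\lambda)+1.$$

*The expected number of vector operations per observation is $O\big((1+\bar D(\lambda)/\lambda)\log^2(nTB\lambda)\big)$.*

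*Proof.* Let $v=\hat w_t-\theta_t$. Expanding the squares gives

$$\tfrac12\|w_t-\theta_t\|^2-\tfrac12\|w_t-\hat w_t\|^2=\|\bar w-\theta_t\|^2-\|\bar w-\theta_{t+1}\|^2+\langle v,w_t-\bar w\rangle-\tfrac14\|v\|^2.$$

The last two terms sum to at most $\|w_t-\bar w\|^2$. Apply Theorem 3.1 conditionally on $\theta_t$ and sum over $t$. $\square$

**Comment on the bound.** Take the square loss and $B=1$. Let $\bar w$ be the mean of the $w_t$, and suppose that their variance is at most a known $\sigma^2\le1$. Put $\nu=\sigma^2+1/T$.

- Since $D_t(\lambda)\le n/\lambda$, the choice $\lambda=\max\{16,\sqrt{n/\nu}\}$ gives $O(\sigma T\sqrt n+\sqrt{nT})$. This has the shape asked for in the conclusion of Meunier (2020). Bounds with this leading term were already known from Khodak et al. (2019), Denevi et al. (2020) and Meunier and Alquier (2021).
- If the inputs of each task have rank at most $k$, the choice $\lambda=32k/\nu$ gives $O(Tk\log(2+n\nu/k^2))$. The subspaces may be unknown and may differ from task to task.

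In both cases the number of vector operations per observation is polylogarithmic.

**Conclusion of the chapter.** For comparators in the unit ball, polylogarithmically many replays per round give the regret bound of FTRL up to a constant factor. The algorithm still differs from a gradient descent in two ways: it has a buffer, and it is randomized.

# Chapter 4. Lower Bounds on Memory and on Deterministic Updates

We now show that neither difference can be removed. Throughout this chapter the loss is $\frac12(\hat y-y)^2$, with $\|x_i\|\le1$ and $|y_i|\le1$.

## 4.1 Memory

A learner has **$M$ bits of memory** if its state between two rounds takes at most $2^M$ values. Its computations are unrestricted. It may use the round number and an arbitrarily long random seed for free.

**Theorem 4.1.** *Let $n\ge d^2$ and $d\le M\le d^2/72$. For every learner with $M$ bits of memory, there are a fixed sequence and a vector $u$ with $\|u\|\le1$ such that*

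$$\mathbb E\mathcal R(u)\ge2^{-16}\min\{\sqrt n,\ d^3/M\}.$$

In each phase of the construction, a few new directions are mixed with many old ones, and only a new direction carries signal. A learner that has forgotten which directions are old has to search all of them again.

*Proof.* Set

$$h=\lfloor d/2\rfloor,\qquad m=\lceil8M/h\rceil,\qquad P=\big\lfloor\min\{h/m,\sqrt n/h\}\big\rfloor,\qquad N=\lfloor Ph^2/8\rfloor.$$

The hypotheses give $h\ge d/3$, $\ m\le\min\{h,9M/h\}$, $\ P\ge1$, $\ h+Pm\le d$ and $PN\le n$.

*The sequence.* Draw a uniformly random orthonormal basis of $\mathbb R^d$. Let $U$ be the span of its first $h$ vectors. Call the next $Pm$ vectors $v_{p,j}$, for $p\le P$ and $j\le m$. Put

$$V_p=U\oplus\operatorname{span}(v_{p,1},\dots,v_{p,m}).$$

Draw independent uniform indices $J_p\in\{1,\dots,m\}$, and let $u=P^{-1/2}\sum_pv_{p,J_p}$, a unit vector.

Phase $p$ has $N$ rounds. Its inputs are independent and uniform on the unit sphere of $V_p$. Each label is an independent sign with mean $\langle u,x_i\rangle=P^{-1/2}\langle v_{p,J_p},x_i\rangle$. After the last phase, inputs and labels are zero.

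The sequence is independent of the learner's seed, so we may fix the seed.

*Information about the signal.* Fix a phase $p$, and let $W$ be the learner's state when it starts. Put

$$v=v_{p,J_p},\qquad C=(V_p,\ J_p,\ v_{p,1},\dots,v_{p,J_p-1}).$$

Given $C$, the vector $v$ is uniform on the unit sphere of a subspace of dimension at least $h$. The index $J_p$ is independent of the pair formed by $W$ and the basis. The chain rule for mutual information, in nats, gives

$$I(v;W\mid C)=\frac1m\sum_{j=1}^mI(v_{p,j};W\mid V_p,v_{p,1},\dots,v_{p,j-1})\le\frac{M\log2}m\le\frac h8.$$

Given $C$, each input of the phase is independent of $v$, of $W$ and of the earlier examples. A sign of mean $a$ has Kullback–Leibler divergence at most $a^2$ from a fair sign. Each example therefore adds at most $\mathbb E\langle v,x_i\rangle^2/P\le1/(Ph)$ nats of information about $v$.

Let $\mathcal F_i$ consist of $C$, $W$ and the examples of the phase before round $i$. Then

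$$I(v;\mathcal F_i\mid C)\le\frac h8+\frac N{Ph}\le\frac h4.$$

Write $\bar v_i=\mathbb E[v\mid\mathcal F_i]$. Proposition A.2, applied conditionally, gives $\mathbb E\|\bar v_i\|^2\le1/2$. Hence $\mathbb E\|v-\bar v_i\|^2\ge1/2$.

*Regret.* The prediction $\hat y_i$ is a function of $\mathcal F_i$ and $x_i$. The expected regret of round $i$ is therefore

$$\frac12\mathbb E(\hat y_i-\langle u,x_i\rangle)^2\ge\frac1{2P}\mathbb E\langle v-\bar v_i,x_i\rangle^2=\frac{\mathbb E\|v-\bar v_i\|^2}{2P(h+m)}\ge\frac1{8Ph}.$$

The rounds after the last phase have nonnegative regret. Summing over the $PN$ other rounds gives

$$\mathbb E\mathcal R(u)\ge\frac N{8h}\ge\frac{Ph}{128}\ge\frac1{256}\min\Big\{\frac{h^2}m,\sqrt n\Big\}.$$

Finally, $h^2/m\ge d^3/(243M)$. After averaging over the seed, some realisation of the sequence and of $u$ attains the bound. $\square$

## 4.2 Deterministic Updates

We now allow unlimited memory and restrict how the inputs are accessed. At round $i$, an **inner-product query** returns

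$$\Big\langle p+\sum_{j\le i}a_jx_j,\ \ p'+\sum_{j\le i}a_j'x_j\Big\rangle.$$

The learner chooses the vectors $p,p'$ and the coefficients from its earlier answers and the labels already seen. It has no other access to the inputs. All other computation is free.

This model contains gradient descent, dual coordinate ascent with any replay schedule, and Algorithm 2. Reading one coordinate costs one query, so the model is not suited to coordinate-wise methods. Those with small memory are covered by Theorem 4.1.

**Theorem 4.2.** *Let $n\ge d^2$ and $1\le\kappa\le d/32$. Consider a deterministic learner in this model that makes at most $\kappa n$ queries on every sequence. There are a sequence and a vector $u$ with $\|u\|\le1$ such that*

$$\mathcal R(u)\ge2^{-12}\min\{\sqrt n,\ d^2/\kappa\}.$$

*Proof.* We use a resisting oracle, in the manner of Nemirovski and Yudin (1983). Set

$$m=\lfloor d/8\rfloor,\qquad b=\big\lfloor\min\{m/(2\kappa),\ \sqrt n/m\}\big\rfloor.$$

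Then $m\ge d/16$ and $1\le b\le m/2\le n/4$. Fix two orthogonal subspaces $E_1$ and $E_2$ of dimension $4m$.

We may assume that the queries of a round precede its prediction, since later ones can be postponed. Always choose $y_i\in\{-1,1\}$ with $y_i\hat y_i\le0$. The learner then pays at least $n/2$.

*Answering the queries.* We build the inputs in batches of at most $b$ rounds, and fix the inputs of a batch only when it ends. Absorb the inputs of earlier batches into $p$ and $p'$. Answer a query by $\langle p,p'\rangle+\sum_ja_ja_j'$, where $j$ runs over the current batch, and record $p$ and $p'$. These answers are correct if the inputs of the batch turn out to be orthonormal and orthogonal to all vectors recorded during the batch.

A batch ends in one of two ways.

(a) The learner makes an $(m+1)$-th query in the batch, or the task ends before the batch has $b$ rounds. At most $2m$ vectors have been recorded. Choose orthonormal inputs in $E_1$ that are orthogonal to them. Answer truthfully for the rest of the current round.

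(b) Otherwise $b$ rounds pass with at most $m$ queries, and we call the batch *complete*. Let $y\in\{-1,1\}^b$ be its labels. Choose a unit vector $v\in E_2$ orthogonal to the recorded vectors and to the vectors $v$ of the previous $m-1$ complete batches. Choose its sign so that its inner product with the sum of all earlier vectors $v$ is nonnegative. Choose $e_1,\dots,e_b\in E_1$, orthogonal to the recorded vectors, with Gram matrix $I-yy^\top/b$. Set
$$x_j=e_j+\frac{y_j}{\sqrt b}\,v.$$
These inputs are orthonormal.

Each choice is subject to fewer than $3m$ linear constraints, and $b\le m$, so all of them are possible. Because the learner is deterministic, it behaves in the same way on the resulting fixed sequence.

*The comparator.* At most $\kappa n/m$ batches end through an excess of queries, and they contain at most $n/2$ rounds. The number $J$ of complete batches therefore satisfies $J\ge n/(4b)\ge m$.

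Let $v_1,\dots,v_J$ be their vectors and $S=\sum_lv_l$. The choice of signs gives $\|S\|^2\ge J$. Any $m$ consecutive vectors $v_l$ are orthonormal, so $\sum_lv_lv_l^\top\preceq(2J/m)I$.

Take $u=\rho S/\|S\|$ with $\rho=\frac m2\sqrt{b/J}$. Then $\rho\le mb/\sqrt n\le1$, and

$$\mathcal R(u)\ge\sum_iy_i\langle u,x_i\rangle-\frac12\sum_i\langle u,x_i\rangle^2\ge\rho\sqrt{bJ}-\frac{\rho^2J}m=\frac{mb}4.$$

This is at least $\frac18\min\{m^2/(2\kappa),\sqrt n\}$, which gives the claim. $\square$

**Comments on the bounds.** Take $n=d^4$, so that Algorithm 2 has expected regret $O(d\log d)$.

- Any learner with this guarantee needs $\Omega(d^2/\log d)$ bits. Algorithm 2 stores $O(d^2\log d)$ real numbers in expectation. In this regime its memory is optimal up to logarithms and the length of a machine word.
- Any deterministic inner-product learner with this guarantee needs $\Omega(d/\log d)$ queries per round. Algorithm 2 makes $O(\log^2d)$.

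Theorem 4.2 is a bound in the query model. It is not a lower bound on the running time of arbitrary programs.

**Conclusion of the chapter.** For $d^2\le n\le d^4$, a learner with $d\,\mathrm{polylog}(d)$ bits cannot improve on the worst-case regret of gradient descent by more than logarithmic factors. The same holds for a deterministic inner-product learner with $\mathrm{polylog}(d)$ queries per round.

# Chapter 5. Conclusion

We set out to find what the log-determinant guarantee of Bayesian regression costs. For least squares on the unit ball and sequences fixed in advance, it can be obtained in expectation within a factor $O(\log^2n)$ of the time of gradient descent. It cannot be obtained with mean-field memory, nor by a deterministic method that uses few inner products. Of the two economies made in Meunier (2020), the one on time can nearly be kept, while the one on memory is incompatible with these rates in the worst case.

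Several questions remain open. The running time grows like $B^2$, and we do not know the best dependence on the radius. Proposition 3.2 uses smoothness, and Proposition 3.1 uses a sequence fixed in advance. We have not proved bounds in high probability or analysed rounding errors, and the constants were chosen to keep the proofs short. Finally, Theorem 4.1 stops growing with $n$ once $\sqrt n$ exceeds $d^3/M$. The best regret of a small-memory learner over longer horizons is not determined here.

# Bibliography

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

A. V. Aho, J. E. Hopcroft, and J. D. Ullman. *The Design and Analysis of Computer Algorithms*. Addison-Wesley, 1974.

K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

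F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In *NeurIPS*, 2013.

D. Calandriello, A. Lazaric, and M. Valko. Second-order kernel online convex optimization with adaptive sketching. In *ICML*, 2017.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.

A. Cutkosky and T. Sarlós. Matrix-free preconditioning in online learning. In *ICML*, 2019.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

G. Denevi, D. Stamos, C. Ciliberto, and M. Pontil. Online-within-online meta-learning. In *NeurIPS*, 2019.

G. Denevi, D. Stamos, and M. Pontil. Online parameter-free learning of multiple low variance tasks. In *UAI*, 2020.

A. Godichon-Baggioni and N. Werge. On adaptive stochastic optimization for streaming data: a Newton's method with $O(dN)$ operations. *arXiv:2311.17753*, 2023.

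E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

R. Jézéquel, P. Gaillard, and A. Rudi. Efficient online learning with kernels for adversarial large scale problems. In *NeurIPS*, 2019.

S. Jiang, B. Peng, and O. Weinstein. The complexity of dynamic least-squares regression. In *FOCS*, 2023.

S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. In *NeurIPS*, 2004.

M. Khodak, M.-F. Balcan, and A. Talwalkar. Adaptive gradient-based meta-learning methods. In *NeurIPS*, 2019.

D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Mathematics of Operations Research*, 35, 2010.

H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. In *NeurIPS*, 2016.

D. Meunier. *Meta Learning Meets Variational Inference: Learning Priors with Guarantees*. Master's thesis, ENSAE, 2020.

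D. Meunier and P. Alquier. Meta-strategy for learning tuning parameters with guarantees. *arXiv:2102.02504*, 2021.

Z. Mhammedi and K. Gatmiry. Quasi-Newton steps for efficient online exp-concave optimization. In *COLT*, 2023.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

A. Nichol, J. Achiam, and J. Schulman. On first-order meta-learning algorithms. *arXiv:1803.02999*, 2018.

Online Newton Step without Mahalanobis projections. Preprint, *arXiv:2612.36679*, 2026.

G. Papandreou and A. L. Yuille. Gaussian sampling by local perturbations. In *NeurIPS*, 2010.

S. Shalev-Shwartz and Y. Singer. Convex repeated games and Fenchel duality. In *Advances in Neural Information Processing Systems*, 2007.

S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14, 2013.

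V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. In *STOC*, 2019.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40, 2011.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

Y.-H. Wang, P. Zhao, and Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. *arXiv:2512.23190*, 2025.

# Appendix A. Technical Results

**Proposition A.1** (Wainwright, 2019, Example 2.11). *For $0<t<1$,*

$$\mathbb P\big(|\chi_r^2/r-1|\ge t\big)\le2e^{-rt^2/8}.$$

**Proposition A.2.** *Let $\sigma$ be the uniform law on the unit sphere of a Euclidean space of dimension at least $h$. Every probability measure $Q$ on this sphere satisfies*

$$\|\mathbb E_Qv\|^2\le\frac2h\,KL(Q,\sigma).$$

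*Proof.* Let $h'\ge h$ be the dimension. The odd moments of $\langle a,v\rangle$ under $\sigma$ vanish, and

$$\mathbb E_\sigma\langle a,v\rangle^{2j}=\frac{(2j-1)!!\,\|a\|^{2j}}{h'(h'+2)\cdots(h'+2j-2)}\le(2j-1)!!\,\Big(\frac{\|a\|^2}h\Big)^j.$$

Hence $\log\mathbb E_\sigma e^{\langle a,v\rangle}\le\|a\|^2/(2h)$. The Donsker–Varadhan inequality then gives

$$\langle a,\mathbb E_Qv\rangle\le KL(Q,\sigma)+\frac{\|a\|^2}{2h}.$$

Take $a=h\,\mathbb E_Qv$. $\square$
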